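\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{alg}{Algorithm}
\theoremstyle{remark}
\newtheorem{remark}[thm]{Remark}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}

\title[Warm Starts for Sparse Tensor PCA]{Warm Starts for Sparse Tensor PCA:\\ Local Search Matches Low-Degree Polynomials\\ up to Logarithmic Factors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Local-search methods for sparse tensor PCA depend on their initialization. Lovig, Sheehan, Tsirkas and Zadik proposed a rule for how the required signal strength falls as the initialization improves. We determine this trade-off up to polylogarithmic factors, with low-degree polynomials as the benchmark. We treat every order $r\ge2$ and both the binary and the Rademacher $k$-sparse priors. The side information is independent of the noise, and consists of an arbitrary coordinatewise channel and a prescribed number of bits of advice. The threshold is $\sqrt k/(\rho^{r-2}\chi)$, where the explicit parameters $\rho$ and $\chi$ measure the available correlation with the signal and with its support. Above it, given suitable advice, local search with random thresholds recovers the signal exactly. Below it, whatever the advice, polynomials of polylogarithmic degree improve on $\rho$ by at most a polylogarithmic factor. For example, no $\sqrt n$ bits about the signal lower the low-degree threshold $n^{r/4}$ of dense tensor PCA by more than a polylogarithmic factor.

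The lower bound follows from a theorem for arbitrary bounded priors. Suppose that, except with very small probability, a Gaussian observation of the signal reveals no direction good enough to start power iteration. We show that, under an explicit form of this condition, every low-degree estimator can be imitated from that observation alone. No independence or symmetry of the prior is needed. The upper bound uses a form of Gaussian cloning that is exact for adaptive and correlated queries.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Many estimation problems can be solved statistically at signal strengths where no efficient algorithm is known. The usual way to locate their computational limits is to analyze a large class of efficient estimators, and low-degree polynomials have become the standard class for this purpose \cite{SW22}. Local search and local Markov chains are simpler, but they can fall short of that benchmark by polynomial factors \cite{BGJ20,CSZ24}.

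Lovig, Sheehan, Tsirkas and Zadik \cite{LSTZ25} designed local methods to close this gap in sparse tensor PCA. Each of their methods begins at a specially chosen point: a vector with two correct coordinates, the all-one vector, or a homotopy initialization. From their analysis and simulations they extracted a rule that predicts the required signal strength from the angle between the starting point and the signal, and they suggested it as a topic for further research.

This paper asks how much a warm start is worth. In particular, could a non-local estimator, or a cleverer kind of hint, do much better than local search started near the signal? For low-degree estimators we show that the answer is no.

\subsection{Sparse Tensor PCA: definition and literature}\label{sec:lit}
\textbf{Model.} Fix $r\ge2$ and let $1\le k\le n$. The signal $\theta$ is uniform among the vectors with exactly $k$ nonzero entries in $\{0,1\}^n$ (the \emph{binary} prior) or in $\{-1,0,1\}^n$ (the \emph{Rademacher} prior). We observe
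\begin{equation}\label{eq:model}
Y=\mu\,\theta^{\otimes r}+W,\qquad \mu=\lambda/k^{r/2},
\end{equation}
where $W$ has i.i.d.\ $\cN(0,1)$ entries. Exact recovery means finding $\theta$, up to a global sign if $r$ is even.

\textbf{Computational thresholds.} Up to logarithms, polynomial-time recovery is believed to require
\begin{equation}\label{eq:alg}
\lambda\ge\min\{k^{r/2},\,n^{(r-1)/2}/k^{r/2-1}\}\quad\text{(binary)},\qquad
\lambda\ge\min\{k^{r/2},\,n^{r/4}\}\quad\text{(Rademacher)};
\end{equation}
see \cite{LZ22,CdO21}.

\textbf{The role of the initialization.} The rule of \cite{LSTZ25} predicts that regularized randomized greedy search, started at $u$, succeeds exactly when
\begin{equation}\label{eq:rule}
\lambda\ge \sqrt k/\cos(u,\theta)^{r-1},
\end{equation}
again up to logarithms. This accounts for the binary threshold in \eqref{eq:alg}. It does not account for $n^{r/4}$, since the homotopy initialization has correlation only $n^{-1/4}$. It also makes no prediction about other algorithms.

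\subsection{Main Contribution}
We allow two kinds of side information, both independent of $W$. The first is a noisy reading of each coordinate of $\theta$ through an arbitrary channel. The second is $B$ bits of advice, which may depend on $\theta$ in any way.

\textbf{The trade-off.} Up to polylogarithmic factors, the threshold is
\begin{equation}\label{eq:star}
\lambda=\frac{\sqrt k}{\rho^{\,r-2}\,\chi}.
\end{equation}
Here $\rho$ is the correlation with $\theta$ that is available at the start, and $\chi\ge\rho$ is the correlation available with the \emph{support} of $\theta$ (Definition \ref{def:param}). Above \eqref{eq:star}, local search recovers $\theta$ when the advice is suitably chosen (Theorem \ref{thm:upper}). Below it, for every choice of advice, low-degree polynomials remain at correlation about $\rho$ (Theorem \ref{thm:lower}).

For the binary prior $\chi=\rho$, so \eqref{eq:rule} turns out to be a barrier for all low-degree estimators. For the Rademacher prior, one factor of the correlation in \eqref{eq:rule} must be replaced by $\chi$. With advice alone, \eqref{eq:star} takes the following values, ignoring logarithms.
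\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{ll|ccc}
Prior & Advice length $B\ge1$ & $\rho$ & $\chi$ & Threshold\\\hline
Binary & $B\le k^2/n$ & $\sqrt{k/n}$ & $\sqrt{k/n}$ & $n^{(r-1)/2}/k^{r/2-1}$\\
Rademacher & $B\le k/\sqrt n$ & $n^{-1/4}$ & $\sqrt{k/n}$ & $n^{r/4}$\\
Rademacher & $k/\sqrt n\le B\le k^2/n$ & $\sqrt{B/k}$ & $\sqrt{k/n}$ & $\sqrt n\,(k/B)^{(r-2)/2}$\\
Either & $k^2/n\le B\le k$ & $\sqrt{B/k}$ & $\sqrt{B/k}$ & $k^{r/2}/B^{(r-1)/2}$
\end{tabular}
\end{center}
The case $B=1$ gives all of \eqref{eq:alg}. The first two rows show that those thresholds withstand a polynomial amount of arbitrary advice when $k\ge n^{1/2+\Omega(1)}$.

\textbf{A lower bound for arbitrary priors.} Conditioning on advice can destroy all independence and symmetry of the prior. Our main technical result, Theorem \ref{thm:general}, needs neither. Its only input is a tail bound on what can be learned from a Gaussian observation $Z=\theta+\sqrt\tau g$. For every low-degree polynomial of $Y$, it produces a function of $Z$ with the same conditional mean given $\theta$ and a comparable second moment. A computational lower bound for $Y$ thus follows from an information-theoretic one for $Z$.

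\textbf{Local search from any warm start.} In the other direction, we choose random thresholds so that each step of a local search sees a fresh Gaussian observation of one coordinate of $\theta$. This holds exactly, for every $n$ (Theorem \ref{thm:clone}). The resulting search attains \eqref{eq:star} in $O(n\log n)$ steps from any noise-independent start of correlation at least $k^{-1/2}$ (Theorem \ref{thm:search}).

\subsection{Further Comparison with Previous Work}
Schramm and Wein \cite{SW22} bound the low-degree correlation in any additive Gaussian model by a sum of squared joint cumulants of the signal. Like them, we begin by expanding in Hermite polynomials conditionally on the signal, but we estimate no cumulants. Earlier applications to spiked tensors use independence or invariance of the prior \cite{LZ22,KMW24}. For i.i.d.\ priors without side information, Sohn and Wein \cite{SoW25} and Fu and Sohn \cite{FS26} obtain sharp constants, which we do not.

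Montanari and Wein \cite{MW25} compare constant-degree polynomials with message passing for matrices with i.i.d.\ priors. Tsirkas, Wang and Zadik \cite{TWZ26} characterize low-degree estimation through the Franz--Parisi potential for a broad family of models. Brennan and Bresler \cite{BB20} study detection when information about the planted structure has leaked. We know of no earlier low-degree estimation bound that is tight in the presence of arbitrary advice.

For dense signals, the condition $\lambda\gtrsim\sqrt n/\rho^{r-2}$ is familiar from power iteration and message passing \cite{MR14,HHYC22}. Theorem \ref{thm:lower} shows that, for $\rho\ge n^{-1/4}$, low-degree polynomials cannot improve on it beyond logarithms. Das and Schramm \cite{DS26} reach the dense threshold from a cold start, for every $r\ge3$, by averaging and annealing local chains.

Random thresholds, and the plan of flipping signs before deleting coordinates, are due to \cite{LSTZ25}, who build on the noise injection of \cite{ADGM17}. Section \ref{sec:clone} explains why we need a more general cloning theorem than theirs. The partial traces in Section \ref{sec:upper} are weighted versions of those in \cite{HSSS16,ADGM17}.

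\subsection{Notation}
The norm $\|\cdot\|$ of a vector or tensor is Euclidean, and $\cos(u,v)=\ip uv/(\|u\|\|v\|)$. We write $|\theta|$ and $w\odot\sigma$ for the entrywise absolute value and product, $\mathbf 1$ for the all-one vector, and $\Phi$ for the standard Gaussian CDF. Constants $c,C>0$ depend only on $r$ and may change between occurrences. We assume $n\ge3$. An event holds with high probability (w.h.p.) if its probability tends to one as $n\to\infty$.

\section{Main Results}

\subsection{The initialization-signal trade-off, all tensor powers and both priors}
\begin{definition}\label{def:param}
The \emph{side information} is a pair $(A,J)$ such that $(\theta,A,J)$ is independent of $W$. Given $\theta$, the entries $A_1,\dots,A_n$ are independent, and $A_i$ is drawn from a law that depends only on the value of $\theta_i$. This \emph{channel} may vary with $n$ and may be uninformative. The \emph{advice} $J$ is any random variable with values in $\{0,1\}^B$. Put
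\[
\phi_j(A_1)=\EE[\theta_1^j\mid A_1],\qquad
\rho_A^2=\frac nk\,\EE\phi_1(A_1)^2,\qquad \chi_A^2=\frac nk\,\EE\phi_2(A_1)^2 .
\]
For a degree $d\ge1$ define
\[
\chi_d^2=\max\Big\{\chi_A^2,\frac{B+d\log n}k\Big\},\quad
\rho_d^2=\max\Big\{\rho_A^2,\frac{B+d\log n}k,\chi_d\sqrt{\frac dk}\Big\},\quad
\lambda_d=\frac{\sqrt k}{\rho_d^{\,r-2}\chi_d}.
\]
\end{definition}

The three terms in $\rho_d$ come from the channel, from advice and guessing, and from $Y$ itself. Since $|\phi_1|\le\phi_2$ and $\chi_d^2\ge d/k$, we have $\rho_d\le\chi_d$. An uninformative channel has $\chi_A=\sqrt{k/n}$. It has $\rho_A=\chi_A$ for the binary prior and $\rho_A=0$ for the Rademacher prior. The threshold \eqref{eq:star} is $\lambda_1$.

\begin{thm}\label{thm:upper}
Take either prior, any channel and any $0\le B\le k$. There is a choice of $B$-bit advice for which the following holds. If $\lambda\ge(\log n)^C\lambda_1$, then $O(n)$ runs of Algorithm \ref{alg:search} below, with polynomial-time pre- and post-processing, achieve exact recovery w.h.p. The procedure is given the model parameters and the numbers $\phi_1(A_i),\phi_2(A_i)$.
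\end{thm}

\begin{thm}\label{thm:lower}
Take either prior, any channel and any $B$-bit advice. Let $d\ge1$ and $\lambda\le c\lambda_d/\sqrt{\log n}$. Let $1\le q\le r$, and let $f$ be a polynomial of degree at most $d$ in $Y$ whose coefficients are arbitrary functions of $(A,J)$. Then
\[
\EE\|f-\theta^{\otimes q}\|^2\ge(1-C\rho_d^{2q})\,k^q .
\]
\end{thm}

The zero estimator has error $k^q$, so Theorem \ref{thm:lower} rules out even weak recovery when $\rho_d=o(1)$. The case $q=2$ covers models in which the sign of $\theta$ is not identifiable. From the definitions, $\rho_d\le\sqrt d\,\rho_1$ and $\lambda_d\ge d^{-(r-1)/2}\lambda_1$. Hence the two theorems match up to polylogarithmic factors when $d$ is polylogarithmic.

\begin{remark}[Large degrees]
We have $\lambda_d\ge c\lambda_1$ for all $d\le\min\{k\rho_1^2/\log n,\ k\rho_1^4/\chi_1^2\}$, so the match can persist up to polynomial degrees. For the Rademacher prior without side information, $\lambda_d$ equals $\min\{n^{r/4}d^{-(r-2)/4},\,k^{r/2}d^{-(r-1)/2}\}$ up to logarithms. These two terms are the trade-offs of the subexponential-time algorithms in \cite{WEM19} and \cite{CdO21}.
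\end{remark}

The proof also bounds the fraction of signals on which one polynomial can work. This limits what can be gained by restarting a low-degree method from many initializations.

\begin{cor}\label{cor:basin}
Take the uninformative channel, any $B\ge0$, and $\lambda\le c\lambda_d/\sqrt{\log n}$. For every $\RR^n$-valued polynomial $f$ of degree at most $d$, the set of signals $\theta$ with
\[
\ip{\EE_Wf(Y)}{\theta}^2>C\rho_d^2\,k\;\EE_W\|f(Y)\|^2
\]
has prior probability less than $2^{-B}$.
\end{cor}

\subsection{Local search from an arbitrary warm start}
A \emph{warm start} is a pair of unit vectors: a guess $u$ for $\theta$, and a guess $w$ for $|\theta|$ with positive entries. Set
\[
S=\lceil\log_2n\rceil+2,\qquad M=r^24^r(S+1),\qquad \eta=\frac1{10\sqrt{\log n}},\qquad\gamma=4\sqrt{M\log n}.
\]
We search over $\sigma\in\{-1,0,1\}^n$, changing one coordinate at a time, with the Hamiltonian
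\[
H(\sigma)=\ip{x(\sigma)^{\otimes r}}{Y}-\gamma\eta\sum_iw_i|\sigma_i|,\qquad x(\sigma)=u+\eta\,w\odot\sigma .
\]
Keeping $u$ inside $x(\sigma)$ prevents the search from diluting a sparse guess.

\begin{alg}[Greedy local search with random thresholds]\label{alg:search}
Given $(Y,u,w)$, draw $\sigma$ uniformly from $\{-1,1\}^n$. For sweeps $s=1,\dots,S+1$ and coordinates $i=1,\dots,n$, perform the following step, numbered $t=(s-1)n+i$.
\begin{enumerate}
\item Form $\sigma'$ from $\sigma$ by flipping $\sigma_i$ if $s\le S$, and by setting it to zero if $s=S+1$.
\item Let $\delta_t=\|x(\sigma')-x(\sigma)\|$ and $V_t=(x(\sigma')^{\otimes r}-x(\sigma)^{\otimes r})/\delta_t$.
\item Let $\Sigma_t=MI_t-(\ip{V_a}{V_b})_{a,b\le t}$. Draw $\xi_t$ from the law of the last coordinate of $\cN(0,\Sigma_t)$, given that the earlier coordinates equal $\xi_1,\dots,\xi_{t-1}$.
\item Replace $\sigma$ by $\sigma'$ if $H(\sigma')-H(\sigma)>\delta_t\xi_t$.
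\end{enumerate}
Output the final $\sigma$.
\end{alg}

\begin{thm}\label{thm:search}
Let $\theta\in\{-1,0,1\}^n$ be any vector with $k$ nonzero entries. Let $(u,w)$ be a fixed warm start with $\cos(u,\theta)\ge k^{-1/2}$. If
\[
\lambda\ge C(\log n)^{3/2}\,\frac{\sqrt k}{\cos(u,\theta)^{r-2}\cos(w,|\theta|)},
\]
then Algorithm \ref{alg:search} outputs $\theta$ with probability $1-O(1/n)$.
\end{thm}

By conditioning, the theorem applies to any warm start that is independent of $W$.

\subsection{A lower bound for arbitrary priors}
In the next theorem $\theta$ has any law on the ball $\{\|\theta\|^2\le k\}\subset\RR^n$, and $Y=\mu\theta^{\otimes r}+W$ with $W$ independent of $\theta$. Let $Z=\theta+\sqrt\tau g$, where $g$ is an independent standard Gaussian vector.

\begin{thm}\label{thm:general}
Let $d\ge1$ and $\tau,Q>0$, and put $K=15(1+k/\tau)$. Assume that
\begin{equation}\label{eq:tail}
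\PP\big(\ip{v(Z)}{\theta}^2>Q\big)\le K^{-4rd}\quad\text{for every measurable unit vector }v(Z),
\end{equation}
and that
\begin{equation}\label{eq:weak}
\mu^2\tau\,(Q+d\tau)^{r-1}\log(e+k/\tau)\le c .
\end{equation}
Then for every vector-valued polynomial $f$ of degree at most $d$ there is a function $h$ with
\begin{equation}\label{eq:imitate}
\EE[h(Z)\mid\theta]=\EE[f(Y)\mid\theta],\qquad \EE\|h(Z)\|^2\le4\,\EE\|f(Y)\|^2 .
\end{equation}
Moreover, if $f$ takes values in $(\RR^n)^{\otimes q}$ with $1\le q\le r$, then
\begin{equation}\label{eq:corr}
\EE\,\ip{\EE[f(Y)\mid\theta]}{\theta^{\otimes q}}^2\le4(2Q+5rd\tau)^q\,\EE\|f(Y)\|^2 .
\end{equation}
\end{thm}

To interpret \eqref{eq:weak}, contract $Y$ with $r-1$ copies of a direction $v(Z)$. This is one step of power iteration. It yields a Gaussian observation of $\theta$ whose precision is typically at most $\mu^2Q^{r-1}$. Apart from the logarithm and the term $d\tau$, condition \eqref{eq:weak} says that this is smaller than the precision $1/\tau$ we started with.

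\begin{remark}[Scope]
Our lower bounds concern polynomials, and so are evidence of computational hardness rather than a proof of it. The advice may be computed from an independent copy of $Y$, but not from the noise $W$ seen by the estimator. The rule \eqref{eq:rule} was stated for randomized greedy search with zero thresholds, and we do not analyze that particular algorithm.
\end{remark}

\section{Proof of Theorem \ref{thm:general}}

The conditional mean of $f(Y)$ is a polynomial in $\theta$, and we take $h(Z)$ to be its unbiased estimator. The variance of $h$ is governed by derivatives in $\theta$. By the chain rule, these are derivatives in $Y$ contracted with copies of $\theta$. A contraction could cost a factor $\sqrt k$. However, the derivatives have their own unbiased estimators from $Z$, and by \eqref{eq:tail} those cannot align with $\theta$. This reduces the cost to about $\sqrt{Q+d\tau}$ and closes an induction on the order of the derivative.

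\subsection{Notation}
Let $P$ be a vector-valued polynomial on $\RR^n$, and let $\nabla^jP$ be the array of its partial derivatives of order $j$, indexed by $[n]^j$. Put $\widetilde P=e^{-\tau\Delta/2}P$, where $\Delta$ is the Laplacian and the series terminates. Define
\[
|P|_x^2=\sum_{j\ge0}\frac{\tau^j}{j!}\|\nabla^jP(x)\|^2 .
\]
This is the Bargmann--Fock norm \cite{Bar61} centered at $x$. We have
\begin{equation}\label{eq:hermite}
\EE\widetilde P(x+\sqrt\tau g)=P(x),\qquad \EE\|\widetilde P(x+\sqrt\tau g)\|^2=|P|_x^2 .
\end{equation}
The first identity holds because Gaussian averaging is $e^{\tau\Delta/2}$. The second is Parseval's identity, since the Hermite coefficients of a polynomial are its expected derivatives. Define the seminorms
\[
N_\tau(P)^2=\EE|P|_\theta^2=\EE\|\widetilde P(Z)\|^2,\qquad N_0(P)^2=\EE\|P(\theta)\|^2\le N_\tau(P)^2 .
\]
Directly from the definition,
\begin{equation}\label{eq:number}
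\frac{\tau^j}{j!}|\nabla^jP|_x^2=\sum_{i\ge j}\binom ij\frac{\tau^i}{i!}\|\nabla^iP(x)\|^2 .
\end{equation}
The binomial coefficients are at least one, so for every $j\ge1$,
\begin{equation}\label{eq:taylor}
N_\tau(P)\le\sum_{i<j}\sqrt{\frac{\tau^i}{i!}}\,N_0(\nabla^iP)+\sqrt{\frac{\tau^j}{j!}}\,N_\tau(\nabla^jP).
\end{equation}

We may assume $\EE\|f(Y)\|^2=1$. Set
\[
F(X)=\EE_Wf(X+W),\qquad P_\ell(x)=(\nabla^\ell F)(\mu x^{\otimes r}).
\]
Then $P_0(\theta)=\EE[f(Y)\mid\theta]$. The polynomial $P_\ell$ has degree at most $r(d-\ell)$ and vanishes for $\ell>d$. Identity \eqref{eq:hermite}, applied in tensor space with unit variance, gives
\begin{equation}\label{eq:parseval}
\sum_{\ell\ge0}N_0(P_\ell)^2/\ell!=1 .
\end{equation}
Finally let
\[
L=\sqrt{Q+\tau}+\sqrt{2rd\tau},\qquad\varepsilon=2^r\mu L^{r-1}\sqrt\tau,\qquad\Lambda=\log(e+k/\tau),\qquad C_0=8e^r .
\]
We have $L^2\le2Q+5rd\tau$. We may therefore choose $c$ in \eqref{eq:weak} so that
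\begin{equation}\label{eq:eps}
\varepsilon\,C_0\sqrt{e(1+r\Lambda)}\le1/3 .
\end{equation}

\subsection{Proof of Theorem \ref{thm:general}}
We use two lemmas, which are proved in Section \ref{sec:key}.

\begin{lem}[Contraction with the signal is cheap]\label{lem:contract}
Let $G=(G_1,\dots,G_n)$, where the $G_i$ are polynomials of degree less than $2rd$ with values in a common Euclidean space. Then the polynomial $x\mapsto\sum_ix_iG_i(x)$ satisfies
\[
N_\tau\Big(\sum_ix_iG_i\Big)\le L\,N_\tau(G).
\]
\end{lem}

\begin{lem}[Chain rule]\label{lem:chain}
For $\ell\ge0$ and $0\le j\le rd$,
\begin{align*}
\sqrt{\frac{\tau^j}{j!}}\,N_\tau(\nabla^jP_\ell)&\le\sum_{j/r\le p\le j}\frac{\varepsilon^p}{\sqrt{p!}}\,N_\tau(P_{\ell+p}),\\
\sqrt{\frac{\tau^j}{j!}}\,N_0(\nabla^jP_\ell)&\le\sum_{j/r\le p\le j}\frac{e^{r\Lambda p}}{\sqrt{p!}}\,N_0(P_{\ell+p}).
\end{align*}
\end{lem}

\begin{proof}[Proof of Theorem \ref{thm:general}]
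Let $m_\ell=N_\tau(P_\ell)/\sqrt{\ell!}$. We show by downward induction that
\begin{equation}\label{eq:induction}
m_\ell\le2C_0^\ell\qquad\text{for all }\ell\ge0 .
\end{equation}
This is trivial for $\ell>d$. Fix $\ell\le d$ and put $j=\lfloor\ell/\Lambda\rfloor+1$, so that $j\le d+1\le rd$. Apply \eqref{eq:taylor} to $P_\ell$, and then use Lemma \ref{lem:chain} and \eqref{eq:parseval}. This gives
\begin{equation}\label{eq:rec}
m_\ell\le\sum_{0\le p\le i<j}e^{r\Lambda p}\binom{\ell+p}p^{1/2}+\sum_{j/r\le p\le j}\varepsilon^p\binom{\ell+p}p^{1/2}m_{\ell+p}.
\end{equation}

In the first sum $p\le i\le\ell/\Lambda\le\ell$. There are at most $(\ell+1)^2\le4^\ell$ terms, and each is at most $e^{r\ell}2^\ell$. So the first sum is at most $C_0^\ell$.

In the second sum $p\ge1$ and $\ell/p\le r\ell/j\le r\Lambda$. Hence $\binom{\ell+p}p\le(e(1+r\Lambda))^p$. By the induction hypothesis and \eqref{eq:eps}, the second sum is at most $2C_0^\ell\sum_{p\ge1}3^{-p}=C_0^\ell$. This proves \eqref{eq:induction}.

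In particular $N_\tau(P_0)\le2$, so $h=\widetilde{P_0}$ satisfies \eqref{eq:imitate} by \eqref{eq:hermite}. The polynomial $\ip{P_0(x)}{x^{\otimes q}}$ is obtained from $P_0$ by $q$ contractions. Each is applied to a polynomial of degree at most $rd+q-1<2rd$. By Lemma \ref{lem:contract},
\[
N_0\big(\ip{P_0}{x^{\otimes q}}\big)\le N_\tau\big(\ip{P_0}{x^{\otimes q}}\big)\le2L^q .
\]
Squaring gives \eqref{eq:corr}.
\end{proof}

\subsection{Proofs of Key Lemmas}\label{sec:key}

\begin{proof}[Proof of Lemma \ref{lem:contract}]
By \eqref{eq:number}, every polynomial $P$ of degree at most $D$ satisfies
\begin{equation}\label{eq:bernstein}
|\nabla P|_x\le\sqrt{D/\tau}\;|P|_x .
\end{equation}
From now on $D=2rd-1$. For each value of $\theta$, write
\[
\sum_ix_iG_i=\sum_i\theta_iG_i+R_\theta,\qquad R_\theta(x)=\sum_i(x_i-\theta_i)G_i(x).
\]

\textbf{Step 1: the centered part.} In the inner product associated with $|\cdot|_\theta$, the monomials $(x-\theta)^\alpha$ are orthogonal with squared norms $\tau^{|\alpha|}\alpha!$. So multiplication by $x_i-\theta_i$ is adjoint to $\tau\partial_i$. By Cauchy--Schwarz and \eqref{eq:bernstein},
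\[
|R_\theta|_\theta^2=\tau\sum_i\ip{G_i}{\partial_iR_\theta}_\theta\le\tau|G|_\theta|\nabla R_\theta|_\theta\le\sqrt{(D+1)\tau}\;|G|_\theta|R_\theta|_\theta .
\]
Therefore $\EE|R_\theta|_\theta^2\le2rd\tau\,N_\tau(G)^2$.

\textbf{Step 2: a fourth moment bound.} Let $y\in\RR^n$, and let $\partial_y$ be the derivative along $y$. Taylor's formula and repeated use of \eqref{eq:bernstein} give
\[
|G|_{x+y}\le\sum_{j=0}^D\frac{|\partial_y^jG|_x}{j!}
\le\sum_{j=0}^D\frac1{j!}\sqrt{\frac{D!}{(D-j)!}}\Big(\frac{\|y\|}{\sqrt\tau}\Big)^j|G|_x
\le\Big(1+\frac{\|y\|}{\sqrt\tau}\Big)^D|G|_x .
\]
Any two values of $\theta$ are at distance at most $2\sqrt k$, and $(1+2\sqrt{k/\tau})^2\le5(1+k/\tau)=K/3$. Hence $|G|_\theta^2\le(K/3)^DN_\tau(G)^2$ for every value of $\theta$.

Gaussian hypercontractivity states that $(\EE p^4)^{1/2}\le3^D\EE p^2$ for a real polynomial $p$ of degree at most $D$ in Gaussian variables \cite[Chapter 5]{Jan97}. Apply it to each entry of $\widetilde G(Z)$, given $\theta$, and sum using Minkowski's inequality. We get $\EE[\|\widetilde G(Z)\|^4\mid\theta]^{1/2}\le3^D|G|_\theta^2$, and so
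\begin{equation}\label{eq:fourth}
\big(\EE\|\widetilde G(Z)\|^4\big)^{1/2}\le K^DN_\tau(G)^2 .
\end{equation}

\textbf{Step 3: the part aligned with $\theta$.} Let $v(Z)$ be a measurably chosen top unit eigenvector of $\EE[\theta\theta^\top\mid Z]$. Use \eqref{eq:hermite} for fixed $\theta$, and then condition on $Z$:
\[
\EE\Big|\sum_i\theta_iG_i\Big|_\theta^2=\EE\Big\|\sum_i\theta_i\widetilde G_i(Z)\Big\|^2\le\EE\big[\ip{v(Z)}\theta^2\,\|\widetilde G(Z)\|^2\big].
\]
Split according to whether $\ip{v(Z)}\theta^2\le Q$. Since $\ip{v(Z)}\theta^2\le k$ always, Cauchy--Schwarz with \eqref{eq:tail} and \eqref{eq:fourth} bounds the right side by
\[
\big(Q+kK^{-2rd}K^D\big)N_\tau(G)^2=(Q+k/K)\,N_\tau(G)^2\le(Q+\tau)\,N_\tau(G)^2 .
\]
The triangle inequality combines Steps 1 and 3.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:chain}]
The case $j=0$ is trivial. For $j\ge1$, expand $\nabla^jP_\ell$ by the chain rule. A term is specified by a partition of the $j$ differentiations into $p$ blocks, together with an injection of each block into the $r$ factors of $x^{\otimes r}$. This forces $j/r\le p\le j$. Up to a permutation of indices, the term is $\mu^pP_{\ell+p}$ with $rp-j$ of its indices contracted against $x$.

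Ordering the blocks turns each term into $p!$ distinct injections $[j]\to[p]\times[r]$. So the number of terms with $p$ blocks is at most $\binom{rp}jj!/p!\le2^{rp}j!/p!$.

All degrees involved are at most $rd$. By Lemma \ref{lem:contract}, each term has seminorm $N_\tau$ at most $\mu^pL^{rp-j}N_\tau(P_{\ell+p})$. Since $j!\le p!\,j^{j-p}$ and $j\tau\le L^2$,
\[
\sqrt{\frac{\tau^j}{j!}}\cdot2^{rp}\frac{j!}{p!}\,\mu^pL^{rp-j}
=\frac{\varepsilon^p}{\sqrt{p!}}\sqrt{\frac{j!}{p!}}\Big(\frac\tau{L^2}\Big)^{(j-p)/2}\le\frac{\varepsilon^p}{\sqrt{p!}} .
\]
This proves the first inequality.

In the seminorm $N_0$, a contraction costs at most $\sqrt k\le L\sqrt{1+k/\tau}$. Repeat the computation with this larger number in place of $L$. Then $\varepsilon$ is replaced by $\varepsilon(1+k/\tau)^{(r-1)/2}\le e^{r\Lambda}$, which proves the second inequality.
\end{proof}

\section{Proof of Theorem \ref{thm:lower} and Corollary \ref{cor:basin}}

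Write $\rho=\rho_d$ and $\chi=\chi_d$. Take $\tau=\chi^2/\rho^2\ge1$, and let $Z=\theta+\sqrt\tau g$ with $g$ independent of everything else. Definition \ref{def:param} gives
\begin{equation}\label{eq:budget}
B+d\log n\le k\rho^2,\qquad d\tau\le k\rho^2 .
\end{equation}

\begin{lem}\label{lem:tail}
For every measurable unit vector $v=v(A,Z)$ and every $s>0$,
\[
\PP\big(\ip v\theta^2>48k\rho^2+6s\big)\le3(n+1)e^{-s}.
\]
\end{lem}

\subsection{The proof of Theorem \ref{thm:lower} and Corollary \ref{cor:basin}}
\begin{proof}[Proof of Theorem \ref{thm:lower}]
Take $s=C_1k\rho^2$ and $Q=48k\rho^2+6s$. Here $K=15(1+k/\tau)\le30n$. By \eqref{eq:budget}, we can choose $C_1=C_1(r)$ so that
\begin{equation}\label{eq:union}
2^B\cdot3(n+1)e^{-s}\le n^{-r}K^{-4rd}.
\end{equation}
Let $v(A,J,Z)$ be a unit vector maximizing $\PP(\ip v\theta^2>Q\mid A,J,Z)$. A measurable maximizer exists because $\theta$ takes finitely many values. Apply Lemma \ref{lem:tail} to $v(A,j,Z)$ for each fixed $j\in\{0,1\}^B$, and take a union bound. By \eqref{eq:union},
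\[
\PP\big(\ip{v(A,J,Z)}\theta^2>Q\big)\le n^{-r}K^{-4rd}.
\]
By Markov's inequality, the law of $\theta$ given $(A,J)$ satisfies \eqref{eq:tail}, except on a set of values of $(A,J)$ with probability at most $n^{-r}$.

Next, by \eqref{eq:budget}, the left side of \eqref{eq:weak} is at most
\[
C\,\frac{\lambda^2}{k^r}\,\frac{\chi^2}{\rho^2}\,(k\rho^2)^{r-1}\log n=C\,\frac{\lambda^2}{\lambda_d^2}\log n .
\]
So \eqref{eq:weak} holds when the constant $c$ in Theorem \ref{thm:lower} is small enough.

Fix a non-exceptional value of $(A,J)$, and write $\EE'$ for expectation given this value. The noise $W$ is still standard Gaussian and independent of $\theta$, so Theorem \ref{thm:general} applies. By \eqref{eq:corr} and Jensen's inequality,
\[
\big(\EE'\ip f{\theta^{\otimes q}}\big)^2\le C(k\rho^2)^q\,\EE'\|f\|^2 .
\]
Expand $\EE'\|f-\theta^{\otimes q}\|^2$ and minimize over the value of $\EE'\|f\|^2$. This shows that the error is at least $k^q-C(k\rho^2)^q$. The exceptional set has probability at most $n^{-r}\le\rho^{2q}$, because $\rho^2\ge1/k$. Averaging over $(A,J)$ finishes the proof.
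\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:basin}]
Suppose that the set has probability at least $2^{-B}$, and condition the prior on it. Probabilities grow by a factor of at most $2^B$. By Lemma \ref{lem:tail} and \eqref{eq:union}, the conditioned prior satisfies \eqref{eq:tail}, and \eqref{eq:weak} holds as above. For $C$ large, \eqref{eq:corr} with $q=1$ contradicts the average of the inequality that defines the set.
\end{proof}

\subsection{Proof of the Key Lemma}
\begin{proof}[Proof of Lemma \ref{lem:tail}]
Consider the product prior with the same one-coordinate marginals. Our prior is this product conditioned on having exactly $k$ nonzero entries. That event has probability at least $1/(n+1)$, since $k$ is a mode of $\mathrm{Bin}(n,k/n)$. It therefore suffices to prove the bound $3e^{-s}$ for the product prior.

Let $t=1/\tau\le1$ and $m_i=\EE[\theta_i\mid A_i,Z_i]$. We claim that
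\begin{equation}\label{eq:scalar}
\EE[m_1^2\mid A_1]\le4\phi_1(A_1)^2+8t\,\phi_2(A_1)^2 .
\end{equation}
Condition on $A_1$ throughout, and let $\vartheta,\vartheta'$ be independent samples from the conditional law of $\theta_1$.

Suppose first that $\phi_2\le1/2$. Let $R_x(z)=e^{txz-tx^2/2}$ be the density of $\cN(x,\tau)$ with respect to $\cN(0,\tau)$. Then $\EE_\vartheta R_\vartheta\ge\PP(\vartheta=0)\ge1/2$. Since $\vartheta\vartheta'\in\{-1,0,1\}$,
\[
\EE m_1^2=\EE_{z\sim\cN(0,\tau)}\frac{(\EE_\vartheta\,\vartheta R_\vartheta(z))^2}{\EE_\vartheta R_\vartheta(z)}
\le2\,\EE\big[\vartheta\vartheta'e^{t\vartheta\vartheta'}\big]=2\phi_1^2\cosh t+2\phi_2^2\sinh t .
\]
This implies \eqref{eq:scalar}.

Suppose instead that $\phi_2>1/2$. The derivative of $m_1$ in $Z_1$ is $t\Var(\theta_1\mid Z_1)\in[0,t]$. Hence $\Var(m_1)\le t^2\Var(Z_1)\le2t\le8t\phi_2^2$. Together with $\EE m_1=\phi_1$, this again gives \eqref{eq:scalar}.

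Summing \eqref{eq:scalar} over coordinates gives $\EE\|m\|^2\le4k\rho_A^2+8tk\chi_A^2\le12k\rho^2$. The variables $m_i^2$ are independent and lie in $[0,1]$, so $\EE e^{\|m\|^2}\le e^{(e-1)\EE\|m\|^2}$. Therefore
\[
\PP\big(\|m\|^2>24k\rho^2+s\big)\le e^{-s}.
\]
Given $(A,Z)$, the coordinates of $\theta$ are independent, lie in $[-1,1]$ and have means $m_i$. Hoeffding's inequality gives $\PP(\ip v{\theta-m}^2>2s)\le2e^{-s}$. The lemma follows from $\ip v\theta^2\le2\|m\|^2+2\ip v{\theta-m}^2$.
\end{proof}

\section{Adaptive Gaussian Cloning}\label{sec:clone}

\subsection{Intuition}
The subset Gaussian cloning theorem of \cite{LSTZ25} makes repeated readings of the coordinates of one fixed Gaussian vector independent. The increments of a tensor Hamiltonian are not of that form. They change with the current state, and increments at different coordinates are correlated.

We therefore let the covariance of the thresholds follow the trajectory. It is chosen to complete the covariance of the increments to a multiple of the identity. When each query is a coordinate vector, this is the covariance of the thresholds in \cite{LSTZ25}. Adaptivity is handled by the likelihood factorization familiar from sequential experiments.

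\subsection{The cloned noise is independent}
\begin{thm}\label{thm:clone}
Let $Y=X+W$, with $X$ fixed and $W$ standard Gaussian. For $t=1,\dots,T$, let the query $V_t$ be a measurable function of the earlier answers $y_1,\dots,y_{t-1}$. Suppose that the Gram matrix of $V_1,\dots,V_T$ always has operator norm less than $M$. Draw $\xi_t$ as in step (3) of Algorithm \ref{alg:search}, and set $y_t=\ip{V_t}Y-\xi_t$. Then the variables
\[
g_t=\big(y_t-\ip{V_t}X\big)/\sqrt M,\qquad t=1,\dots,T,
\]
are i.i.d.\ standard Gaussian.
\end{thm}

\begin{proof}
Write $\varphi_\Sigma$ for the density of $\cN(0,\Sigma)$. Fix $y\in\RR^T$. It determines the matrix $V$ with rows $V_1,\dots,V_T$, and $\Sigma=MI-VV^\top$ is positive definite. Each $\Sigma_t$ is a leading principal submatrix of $\Sigma$.

Given $W$, the density of the answers at $y$ is the product of the successive conditional densities of the thresholds, evaluated at $\xi=VY-y$. This product is $\varphi_\Sigma(VY-y)$. Now integrate over $W$, keeping $y$ and hence $V$ fixed. Since $VW\sim\cN(0,VV^\top)$, the unconditional density of the answers is
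\[
\EE_W\,\varphi_\Sigma(VX+VW-y)=\varphi_{MI}(VX-y)=\prod_{t=1}^T\varphi_M\big(y_t-\ip{V_t}X\big).
\]
Each $V_t$ depends only on earlier answers. So, given those answers, $y_t$ has law $\cN(\ip{V_t}X,M)$.
\end{proof}

\begin{lem}\label{lem:gram}
Along every possible trajectory of Algorithm \ref{alg:search}, the Gram matrix of the $V_t$ has operator norm at most $M/4$.
\end{lem}

\begin{proof}
Suppose that step $t$ proposes a move from $x$ to $x'=x\pm\delta_te_i$. Telescoping gives
\[
V_t=\pm\sum_{j=1}^r(x')^{\otimes(j-1)}\otimes e_i\otimes x^{\otimes(r-j)} .
\]
For a tensor $U$, let $U^{j,i}$ be the slice whose $j$-th index equals $i$. Since $\|x\|,\|x'\|\le2$, we have $\ip{V_t}U^2\le r4^{r-1}\sum_j\|U^{j,i}\|^2$. Each sweep visits each $i$ once. Hence
\[
\sum_t\ip{V_t}U^2\le(S+1)r^24^{r-1}\|U\|^2=M\|U\|^2/4 .\qedhere
\]
\end{proof}

\section{Proofs of Theorem \ref{thm:search} and Theorem \ref{thm:upper}}\label{sec:upper}

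\subsection{Proof of Theorem \ref{thm:search}}
Put $a=\ip u\theta\ge1$ and $b=\ip w{|\theta|}\le\sqrt n$. The assumption on $\lambda$ reads $\mu a^{r-2}b\ge C(\log n)^{3/2}$. For $C$ large it implies
\[
\Gamma:=\mu(a/2)^{r-2}\eta b/\sqrt M\ge8\sqrt{\log n}.
\]
Given the initial state, the trajectory is a function of the answers $y_t=\ip{V_t}Y-\xi_t$. By Theorem \ref{thm:clone} and Lemma \ref{lem:gram},
\[
y_t=\mu\ip{V_t}{\theta^{\otimes r}}+\sqrt M\,g_t,
\]
where the $g_t$ are i.i.d.\ standard Gaussian and independent of the initial state. Let $R=\ip{x(\sigma)}\theta$ denote the current overlap.

\textbf{Step 1: the law of one update.} In the first $S$ sweeps the penalty is constant, so a flip is accepted exactly when $y_t>0$. Flips outside $\supp(\theta)$ do not change $R$.

Consider the step at $i\in\supp(\theta)$ in sweep $s$. Let $R_+$ and $R_-=R_+-\delta_t$ be the overlaps when $\sigma_i=\theta_i$ and $\sigma_i=-\theta_i$, respectively. Put $g_{s,i}=\sigma_i\theta_ig_t$, using the value of $\sigma_i$ before the step. The sign is determined by the past, so the $g_{s,i}$ are again i.i.d.\ standard Gaussian and independent of the initial state. Whatever its previous value, $\sigma_i$ equals $\theta_i$ after the step if
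\begin{equation}\label{eq:update}
g_{s,i}<\frac{\mu(R_+^r-R_-^r)}{\delta_t\sqrt M}.
\end{equation}
When $R_-\ge0$, the right side is at least $\mu R_-^{r-1}/\sqrt M$.

\textbf{Step 2: comparison with independent signs.} Let $\beta(h)=2\Phi(h)-1$, so that $\beta(h)\ge\frac12\min\{h,1\}$ for $h\ge0$. Define the nondecreasing sequence
\[
h_0=0,\qquad h_s=\Gamma\Big(\frac a{2\eta b}+\beta(h_{s-1})\Big).
\]
For $i\in\supp(\theta)$, let $\zeta_{0,i}$ be the initial value of $\sigma_i\theta_i$. For $1\le s\le S$, let $\zeta_{s,i}=1$ if $g_{s,i}<h_s$, and $\zeta_{s,i}=-1$ otherwise. These signs are independent, with $\EE\zeta_{s,i}=\beta(h_s)$.

For $1\le s\le S$ and $i\in[n]$, consider the inequality
\begin{equation}\label{eq:good}
\eta\sum_{j<i}w_j\zeta_{s,j}+\eta\sum_{j\ge i}w_j\zeta_{s-1,j}\ge\eta b\,\beta(h_{s-1})-\frac14,
\end{equation}
where both sums run over $\supp(\theta)$. By Hoeffding's inequality it fails with probability at most $e^{-1/(32\eta^2)}\le n^{-3}$. So with probability $1-O(1/n)$, all the inequalities \eqref{eq:good} hold and $|g_t|\le3\sqrt{\log n}$ for all $t$. We work on this event.

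We claim that $\sigma_i\theta_i\ge\zeta_{s,i}$ after the step at $i\in\supp(\theta)$ in sweep $s$. Assume this for all earlier steps. Then \eqref{eq:good} gives $R\ge a+\eta b\beta(h_{s-1})-1/4$ before the step. Since $\delta_t\le2\eta\le1/4$ and $a\ge1$,
\[
R_-\ge a/2+\eta b\,\beta(h_{s-1}).
\]
Thus $\mu R_-^{r-1}/\sqrt M\ge\mu(a/2)^{r-2}R_-/\sqrt M\ge h_s$, and \eqref{eq:update} proves the claim.

\textbf{Step 3: all signs become correct.} We have $h_1\ge\Gamma/(2\sqrt n)$ and $h_s\ge\min\{2h_{s-1},\Gamma/2\}$. Hence $h_S\ge\Gamma/2>3\sqrt{\log n}$, and every $\zeta_{S,i}$ equals $1$. After sweep $S$, the state agrees with $\theta$ on $\supp(\theta)$, and $R=a+\eta b$.

\textbf{Step 4: the last sweep.} A deletion is accepted exactly when $y_t+\gamma>0$. For $i\notin\supp(\theta)$ we have $y_t=\sqrt Mg_t>-\gamma$. So the coordinate is deleted, and $R$ is unchanged. For $i\in\supp(\theta)$ we have $R-\delta_t\ge a/2+\eta b$, and so
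\[
y_t+\gamma\le-\mu(a/2+\eta b)^{r-1}+7\sqrt{M\log n}\le\sqrt M\big(7\sqrt{\log n}-\Gamma\big)<0 .
\]
This coordinate is kept. The output is therefore $\theta$. \qed

\subsection{Proof of Theorem \ref{thm:upper}}
Write $a_A=\rho_A\sqrt k$, $b_A=\chi_A\sqrt k$ and $a_B=\sqrt{B+\log n}$. By Definition \ref{def:param},
\[
b:=\chi_1\sqrt k=\max\{b_A,a_B\},\qquad a:=\rho_1\sqrt k=\max\{a_A,a_B,\sqrt b\}.
\]
The assumption on $\lambda$ is $\mu a^{r-2}b\ge(\log n)^C$. Below, $\gtrsim$ hides constants and powers of $\log n$ that do not depend on $C$.

Apply an orthogonal transformation to $Y$ and two fresh noise tensors to obtain $Y^{(1)},Y^{(2)},Y^{(3)}$. These follow \eqref{eq:model} with $\mu'=\mu/\sqrt3$ in place of $\mu$, and they have independent noise. We use the first to build a warm start, the second to run the search, and the third to select among the outputs.

\textbf{Step 1: using the advice.} The advice lists $\lfloor B/\lceil\log_22n\rceil\rfloor$ coordinates of $\supp(\theta)$ with their signs. We guess one further signed coordinate, repeating Steps 1--3 for each of the at most $2n$ guesses. Consider a correct guess, and let $u_B$ be the normalized signed indicator of the known coordinates. Then
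\[
\ip{u_B}\theta=\ip{|u_B|}{|\theta|}\ge1,\qquad\ip{u_B}\theta\gtrsim a_B .
\]

\textbf{Step 2: using the channel.} Given $\supp(\theta)$, the pairs $(\theta_i,A_i)$ are independent. The sums $\sum_i\theta_i\phi_1(A_i)$ and $\sum_i\phi_1(A_i)^2$ both have conditional mean $a_A^2$ and conditional variance at most $a_A^2$. Let $u_A$ be the normalization of $(\phi_1(A_i))_i$. If $a_A\ge a_B$, then $a_A\to\infty$, and Chebyshev's inequality gives $\ip{u_A}\theta\ge a_A/3$ w.h.p. In the same way, if $b_A\ge a_B$, the normalization $w_A$ of $(\phi_2(A_i))_i$ satisfies $\ip{w_A}{|\theta|}\ge b_A/3$ w.h.p.

Let $w_0=w_A$ if $b=b_A$, and $w_0=|u_B|$ otherwise. Let $w$ be the normalization of $w_0+\mathbf 1/\sqrt n$. Its entries are positive, and $b':=\ip w{|\theta|}\gtrsim b$ w.h.p. If $a=a_A$ or $a=a_B$, then Theorem \ref{thm:search} applies to $(Y^{(2)},u_A,w)$ or to $(Y^{(2)},u_B,w)$, respectively.

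\textbf{Step 3: using the tensor.} In the remaining case $a=\sqrt b>a_B$. Then $b=b_A>\log n$, so $b'\ge b/6$ w.h.p. The assumption on $\lambda$ becomes $\mu b^{r/2}\ge(\log n)^C$. Contracting two indices of an instance of \eqref{eq:model} against the diagonal matrix with diagonal $w$ gives an instance of order $r-2$. Its noise is again i.i.d.\ standard Gaussian, because $\|w\|=1$. Its signal coefficient is multiplied by $b'$.

If $r$ is even, contract $Y^{(2)}$ down to a matrix. Its coefficient $\mu''=\mu'(b')^{(r-2)/2}$ satisfies $\mu''b'\ge c\mu b^{r/2}$. So Theorem \ref{thm:search} for order two applies to this matrix, with warm start $(u_B,w)$.

If $r$ is odd, contract $Y^{(1)}$ down to a vector $y=h\theta+g$. Here $h=\mu'(b')^{(r-1)/2}\ge(b')^{-1/2}$ for large $n$. Let $u=w\odot\operatorname{sign}(y)$, which is a unit vector. Given $(\theta,w)$, the overlap $\ip u\theta$ has mean $b'\beta(h)\ge\sqrt{b'}/2$ and variance at most $1$. Since $b'\to\infty$, w.h.p.\ $\ip u\theta\ge\sqrt{b'}/4\ge\max\{1,ca\}$. So Theorem \ref{thm:search} applies to $(Y^{(2)},u,w)$.

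\textbf{Step 4: selection.} W.h.p.\ one of the at most $2n$ outputs is $\theta$. Among the outputs $\sigma$ with $k$ nonzero entries, return one that maximizes $\ip{\sigma^{\otimes r}}{Y^{(3)}}$. Suppose that $D=\theta^{\otimes r}-\sigma^{\otimes r}$ is nonzero. Then
\[
\|D\|^2=2\big(k^r-\ip\sigma\theta^r\big)\ge2k^{r-1},\qquad \ip D{Y^{(3)}}\sim\cN\big(\mu'\|D\|^2/2,\ \|D\|^2\big).
\]
So $\sigma$ is preferred to $\theta$ with probability at most $\exp(-\mu^2k^{r-1}/12)$. Since $B\le k$, we have $\sqrt k\gtrsim b\ge a$. Hence $\mu^2k^{r-1}\ge\log^2n$ for $C$ large, and a union bound over the outputs finishes the proof. \qed

\end{document}
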